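\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ev}{\mathbf{E}_v}
\newcommand{\hm}{\hat{\mu}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\begin{abstract}
We consider the global maximizer of the likelihood in a linear model with $d$ parameters and a known error density.
We prove that it is asymptotically efficient, and that the Wilks expansion holds, when the Fisher information is finite and the maximal leverage tends to zero.
For bounded $d$, nothing else is assumed.
For unbounded $d$, we assume also that the density has finite entropy, and we show that this cannot be omitted.
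There is no further restriction on the growth of $d$.
The density may be multimodal, have zeros and have no moment of positive order, and its score may be unbounded and discontinuous.
We also obtain a non-asymptotic risk bound without logarithmic factors and the exact asymptotic minimax risk.
\end{abstract}

\title[Efficiency of the maximum likelihood estimator]{Efficiency of the maximum likelihood estimator in linear models of any dimension under finite Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Maximum likelihood estimator, linear model, Fisher information, leverage, asymptotic efficiency, Wilks expansion, heavy tails}
\subjclass[2020]{Primary 62F12; Secondary 62J05}
\maketitle

\section{Introduction}\label{sec:intro}

When the error density is not log-concave, the likelihood of a location or regression parameter can have many local maxima.
Reeds \cite{Reeds} counted them for the Cauchy location model.
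Bai and Fu \cite{BaiFu} showed that the global maximizer is nonetheless Bahadur efficient in that model.
Okamura \cite{Okamura} treated the location parameter of all Pearson Type VII distributions and proved, among other results, asymptotic normality and convergence of the normalized variance.
His proofs use the boundedness of the score and of its derivatives.
They leave open whether the global maximizer owes its good behavior to such properties, and whether it survives when there are many parameters, as in regression with Student errors \cite{LLT}.

There is a natural candidate for the answer.
In a linear model of fixed dimension, local asymptotic normality requires only that the Fisher information be finite and that the maximal leverage $h$ tend to zero; this goes back to H\'ajek \cite{Hajek}.
Huber \cite{Huber} showed that $h \to 0$ is also the right condition for least squares in any dimension.
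The known results for the maximum likelihood estimator (MLE) require considerably more.
Le Cam \cite{LeCam} worked with Hellinger differentiability for a real parameter.
The theory of Ibragimov and Has'minskii \cite{IH} covers a fixed dimension, under a global decay condition and a smoothness condition whose order exceeds the dimension.
Barnes and Dytso \cite{BD} recently obtained stronger modes of convergence for a real parameter in a compact set, when the score has a sub-Gaussian envelope.

For $n$ observations and growing dimension $d$, Huber \cite{Huber}, Portnoy \cite{Portnoy} and Mammen \cite{Mammen} studied M-estimators with smooth scores under growth conditions such as $hd^2 \to 0$, $d \log d/n \to 0$ and $h n^{1/3} (\log n)^{2/3} \to 0$.
Spokoiny \cite{Spokoiny} proved finite-sample Fisher and Wilks expansions under smoothness and exponential moment conditions.
Smooth non-convex losses were analyzed for random designs by Mei, Bai and Montanari \cite{MBM} when $n \ge C d \log d$, and for Gaussian designs by Montanari and Saeed \cite{MS} when $n$ is proportional to $d$; see also \cite{LAP}.
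For general fixed designs, Baraud, Birg\'e and Sart \cite{BBS} replaced the MLE with a $\rho$-estimator and obtained the optimal rate up to a logarithmic factor for unimodal errors.

We show that the two conditions of H\'ajek and Huber suffice for the global MLE, with one mild proviso when the dimension is unbounded.

The setting is as follows.
Let $f$ be a locally absolutely continuous probability density on $\R$.
Let $\psi \coloneqq -f'/f$ on $\{f>0\}$ and $\psi \coloneqq 0$ elsewhere.
Our standing assumption is
\[ I \coloneqq \int_{\R} \psi^2 f \, dx < \infty. \]
Then $f$ is bounded and vanishes at infinity.
Let $b(x) \coloneqq \log(\|f\|_\infty/f(x))$.
We say that $f$ has \emph{finite entropy} if $\int b f \, dx< \infty$.
This holds whenever $\int \log(1+|x|) f(x) \, dx < \infty$, and so for every Pearson Type VII distribution.

Let $V$ be a linear subspace of $\R^n$ of dimension $d \ge 1$.
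We observe
\[ Y = \mu + \ep, \quad \mu \in V, \]
where $\ep_1, \dots, \ep_n$ are independent with density $f$.
Let $\Pi$ be the orthogonal projection onto $V$.
The leverages are $h_i \coloneqq \Pi_{ii}$.
They sum to $d$, and we let $h \coloneqq \max_i h_i$.
The location model is the case where $V$ consists of the constant vectors, and then $h = 1/n$.

Let $F(z) \coloneqq \prod_{i=1}^n f(z_i)$.
The function $v \mapsto F(Y-v)$ is continuous and vanishes at infinity.
Let $\hm$ be any measurable maximizer of it over the whole of $V$, and let
\[ W \coloneqq \log \frac{F(Y-\hm)}{F(Y-\mu)}, \qquad U \coloneqq \frac{1}{I} \Pi \psi(\ep), \]
where functions on $\R$ act on vectors coordinatewise.
Besides the Euclidean norm $|\cdot|$, we use the loss
\[ \ell(v) \coloneqq \sum_{i} \min\{1, v_i^2\}. \]
Up to constants depending on $f$, this is the sum of the squared Hellinger distances between $f(\cdot - v_i)$ and $f$.
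It equals $|v|^2$ if all $|v_i| \le 1$.

We begin with a bound which holds for every sample size.

\begin{Thm}[Rate of convergence]\label{thm:rate}
There is a constant $C$ depending only on $f$ with the following property.
If $h \le 1/16$, then there is a positive random variable $Z$ with $E[Z] \le 1$ such that
\[ \ell(\hm - \mu) + W \le C \left( d + \sum_{i=1}^n h_i b(\ep_i) + \log_+ Z \right), \ \textup{ $P$-a.s.} \]
In particular, if $f$ has finite entropy, then $E[\ell(\hm-\mu) + W] \le C' d$, where $C'$ depends only on $f$.
\end{Thm}

The next theorem is the main result.
Here and below, $f$ is fixed and limits are taken along an arbitrary sequence of models $(n, V, \mu)$.

\begin{Thm}[Efficiency]\label{thm:main}
Assume that $h \to 0$.
If $d$ is unbounded, assume also that $f$ has finite entropy.
Then
\begin{equation}\label{eq:main}
\ell(\hm - \mu - U) = o_P(d) \quad \textup{and} \quad 2W = I |U|^2 + o_P(d).
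\end{equation}
In particular, the following hold.

\noindent\textup{(i)} Let $d$ be fixed, and write $\mu = X\beta$ and $\hm = X\hat{\beta}$, where the columns of $X$ form a basis of $V$.
Then $(X^{\top}X)^{1/2}(\hat{\beta} - \beta)$ converges in distribution to $N(0, I^{-1} \mathrm{Id}_d)$, and $2W$ converges in distribution to $\chi^2_d$.

\noindent\textup{(ii)} If $d \to \infty$, then $\ell(\hm-\mu)/d \to 1/I$ and $2W/d \to 1$ in probability.
\end{Thm}

For designs with equal leverages, the assumption $h \to 0$ is just $d/n \to 0$.
The same is true for Gaussian designs, for which $\ell$ can be replaced with $|\cdot|^2$; see Remark \ref{rem:loss}.
This range cannot be enlarged in general, because the MLE ceases to attain the information bound when $d/n$ has a positive limit \cite{EK, DM}.
When $d \to \infty$, \eqref{eq:main} concerns the estimator as a whole.
We do not claim that every single contrast is then asymptotically normal, which \cite{Huber, Mammen} obtain under their stronger assumptions.

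The risk converges as well.
We write $x \sim x'$ if $x/x' \to 1$.

\begin{Thm}[Risk asymptotics]\label{thm:risk}
\textup{(i)} If $f$ has finite entropy and $h \to 0$, then
\[ \sup_{\mu \in V} E[\ell(\hm - \mu)] \sim \inf_{\tilde{\mu}} \sup_{\mu \in V} E[\ell(\tilde{\mu} - \mu)] \sim \frac{d}{I}, \]
where the infimum is over all estimators.

\noindent\textup{(ii)} If $E[|\ep_1|^{\kappa}] < \infty$ for some $\kappa > 0$ and $hd \to 0$, then $E[|\hm - \mu|^2] \sim d/I$.
\end{Thm}

Theorems 1.2 and 1.6 of \cite{Okamura} are the Pearson Type VII location cases of Theorem \ref{thm:main} (i) and Theorem \ref{thm:risk} (ii).

The distinction between bounded and unbounded dimension in Theorem \ref{thm:main} is necessary, even for very regular densities.

\begin{Thm}[Failure without finite entropy]\label{thm:sharp}
There are a smooth, symmetric, unimodal density $f$ with $|\psi| \le 1$ and a sequence of models with $h \to 0$ such that $\ell(\hm - \mu)/d \to \infty$ in probability.
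\end{Thm}

The main new tool is a one-dimensional inequality, Proposition \ref{prop:smooth}.
It bounds $\log f$ \emph{pointwise} by an average of Gaussian smoothings of other log-densities, at a cost determined by the Fisher information.
It allows us to compare the height of any peak of the likelihood, however narrow or remote, with integrals of likelihoods.
We combine it with the PAC-Bayesian method.
Gaussian perturbations of the parameter were used in this way by Audibert and Catoni \cite{AC}, and a multiscale version of the method is due to Audibert and Bousquet \cite{AB}.

Each of the remaining sections proves one theorem.
Since $\hm - \mu$ maximizes $v \mapsto F(\ep - v)$, we take $\mu = 0$ except in the minimax lower bound.
Coordinates with $h_i = 0$ play no role and are deleted.
The letter $C$ denotes constants which may change from line to line and, unless stated otherwise, depend only on $f$.
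We write $\|\cdot\|$ and $\|\cdot\|_f$ for the norms of $L^2(dx)$ and $L^2(f\,dx)$, $\KL$ for the Kullback--Leibler divergence, and $(e_i)_i$ for the standard basis of $\R^n$.
We denote by $N$ a standard normal variable and by $G$ a standard Gaussian vector in $V$, so that $G_i$ has variance $h_i$.
Note that $|v_i| \le \sqrt{h_i}\,|v|$ for $v \in V$.

\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

The proof has three steps.
Lemma \ref{lem:envelope} enlarges $f$ slightly to a function with a Lipschitz logarithm.
Proposition \ref{prop:smooth} writes this logarithm as an average of Gaussian smoothings.
Jensen's inequality then bounds the likelihood at every $v \in V$ by an integral against a prior, and Lemma \ref{lem:prior} supplies a prior which is not too small at remote points.

Let $g \coloneqq \sqrt{f}$.
It is standard that $g$ belongs to the Sobolev space $H^1(\R)$, with $g' = -\psi g/2$ and $\|g'\|^2 = I/4$.
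Hence
\begin{equation}\label{eq:dqm}
|g(x+t) - g(x)| \le \tfrac12 \sqrt{I|t|}, \qquad \left\| g(\cdot - t) - g - \tfrac{t}{2} \psi g \right\| = o(|t|), \ t \to 0.
\end{equation}
Also $E[\psi(\ep_1)] = 0$.
The function $\|g(\cdot - t) - g\|^2$ is continuous, is positive for $t \neq 0$, and tends to $2$ at infinity.
So there is $c_0 \in (0, I/4]$ such that
\begin{equation}\label{eq:c0}
\|g(\cdot - t) - g\|^2 \ge c_0 \ell(t), \quad t \in \R.
\end{equation}

For $L > 0$, let
\[ f_L(x) \coloneqq \max_{y \in \R} f(y) e^{-L|x-y|}, \qquad g_L \coloneqq \sqrt{f_L}. \]
Then $f_L \ge f$ and $\log f_L$ is $L$-Lipschitz.
The following is a variant of the rising sun argument of F.~Riesz.

\begin{Lem}\label{lem:envelope}
There are numbers $\iota(L) \in [0, I]$ with $\lim_{L \to \infty} \iota(L) = 0$ such that
\[ \|g_L - g\|^2 \le \int (f_L - f) \le \frac{\iota(L)}{L^2}, \qquad \|g_L'\|^2 \le \frac{I}{4}, \qquad \|g_L' - g'\|^2 \le \iota(L). \]
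\end{Lem}

\begin{proof}
Let $O$ be the open set $\{f_L > f\}$ and let $\iota(L) \coloneqq \int_O \psi^2 f$.
If $y$ attains the maximum defining $f_L(x)$, then $f_L(y) \le f_L(x) e^{L|x-y|} = f(y)$, so $y \notin O$.
It follows that, on a component of $O$, $f_L(x)$ is the maximum of $f(x_0) e^{-L|x - x_0|}$ over the finite endpoints $x_0$ of the component.
Thus the component splits into at most two intervals, on each of which $f_L$ decays at rate $L$ away from an endpoint $x_0$ with $f_L(x_0) = f(x_0)$.

Let $J$ be such an interval and let $x_1$ be its other endpoint, possibly infinite.
Then
\[ L \int_J f_L = f(x_0) - f_L(x_1) \le f(x_0) - f(x_1) \le \int_J |\psi| f \le \left( \int_J f_L \right)^{1/2} \left( \int_J \psi^2 f \right)^{1/2}. \]
Hence $L^2 \int_J f_L \le \int_J \psi^2 f$, and by summation, $L^2 \int_O f_L \le \iota(L)$.
This gives the first assertion.
It also gives $\int_O f \le I/L^2$, so that $\iota(L) \to 0$.
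Finally, $g_L' = g'$ a.e. outside $O$, and $\int_O (g_L')^2 = \frac{L^2}{4} \int_O f_L \le \frac{\iota(L)}{4} = \int_O (g')^2$.
This gives the other two assertions.
\end{proof}

For $a \in (0, 1/10]$, let $w_k \coloneqq a 2^{-k/4}$ for $k \ge 1$ and $w_0 \coloneqq 1 - \sum_{k \ge 1} w_k$.
Then $w_0 \ge 1 - 6a$ and $\sum_k k w_k \le 34 a$.

\begin{Prop}[smoothing inequality]\label{prop:smooth}
Fix $a \in (0, 1/10]$.
For every $s > 0$, there are a number $c(s) \ge 0$ and positive probability densities $q_{s,k}$, $k \ge 0$, such that
\begin{equation}\label{eq:smooth}
\log f(x) \le c(s) + \sum_{k \ge 0} w_k E\left[ \log q_{s,k}\left(x + \sqrt{2^{-k}s}\, N\right) \right], \quad x \in \R.
\end{equation}
The function $\sup_k |\log q_{s,k}|$ grows at most linearly.
Moreover, with $\Delta(s) \coloneqq \sup_k \|\sqrt{q_{s,k}} - g\|^2$, the following hold.

\noindent\textup{(i)} $c(s) + \Delta(s) \le C_a I s$ for every $s > 0$, where $C_a$ depends only on $a$.

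\noindent\textup{(ii)} $c(s) = Is/2 + o(s)$ and $\Delta(s) = o(s)$ as $s \to 0$.

\noindent\textup{(iii)} $q_{s,k} \le e^2 f_1$ for every $k$, if $s$ is small enough.
\end{Prop}

\begin{proof}
For each fixed $\alpha > 0$, $\iota(\alpha/\sqrt{s})/\alpha^2 \to 0$ as $s \to 0$.
By a diagonal argument, we can choose $\alpha = \alpha(s) \in (0,a]$ so that, with $L \coloneqq \alpha/\sqrt{s}$,
\[ \alpha \to 0, \quad L \to \infty, \quad \iota(L)/L^2 = o(s), \qquad s \to 0. \]
By taking $\alpha = a$ unless $s$ is small, we also ensure that $\iota(L)/L^2 \le Is/a^2$ for every $s$.

Let $\phi \coloneqq \log f_L$, $t_k \coloneqq 2^{-k} s$ and $H_t \phi(x) \coloneqq E[\phi(x + \sqrt{t} N)]$.
Let
\[ \phi_k \coloneqq \phi - H_{t_k}\phi, \qquad m_k \coloneqq \frac{1}{w_k} \sum_{j < k} w_j, \]
so that $m_0 = 0$.
Since $|\phi_k| \le L\sqrt{t_k} \le a 2^{-k/2}$, we have $|m_k \phi_k| \le 1$.
For $k \ge 1$, $H_{t_k} \phi_k = H_{t_k}\phi - H_{t_{k-1}}\phi$.
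Hence $\phi = H_{t_j}\phi + \sum_{k > j} H_{t_k}\phi_k$ for every $j$.
Averaging over $j$ with the weights $w_j$ gives
\begin{equation}\label{eq:identity}
\phi = \sum_{k \ge 0} w_k H_{t_k}(\phi + m_k \phi_k).
\end{equation}
Let $M_k \coloneqq \int f_L e^{m_k \phi_k}$ and $q_{s,k} \coloneqq f_L e^{m_k \phi_k}/M_k$.
Since $e^{-1} \le M_k \le e \int f_L$, the growth bound and (iii) hold.
Since $\log f \le \phi$, \eqref{eq:identity} gives \eqref{eq:smooth} for any $c(s) \ge \sum_k w_k (M_k - 1)$.

To estimate $M_k$, let $\delta_y(x) \coloneqq \phi(x) - \phi(x+y)$, so that $\phi_k = E[\delta_{\sqrt{t_k} N}]$.
We have
\[ g_L(x) \delta_y(x) = -2 \int_0^y g_L'(x+z) \frac{g_L(x)}{g_L(x+z)} \, dz, \]
and the ratio in the integrand differs from $1$ by at most $e^{L|y|/2} - 1$.
By Lemma \ref{lem:envelope},
\begin{align}
\|g_L \delta_y\| &\le \sqrt{I}\, |y| e^{L|y|/2}, \label{eq:delta1} \\
\|g_L \delta_y + 2(g_L(\cdot + y) - g_L)\| &\le \sqrt{I}\, |y| (e^{L|y|/2} - 1). \label{eq:delta2}
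\end{align}
By \eqref{eq:delta1}, $\|g_L \phi_k\|^2/(I t_k)$ is bounded by an absolute constant.
By \eqref{eq:delta2},
\[ \|g_L \phi_k\| \le 2\|H_{t_k} g - g\| + 2 \sqrt{t_k}\, \|g_L' - g'\| + C \alpha \sqrt{t_k}. \]
By \eqref{eq:dqm} and $E[N] = 0$, $\|H_t g - g\| = o(\sqrt{t})$ as $t \to 0$.
Therefore
\begin{equation}\label{eq:second-small}
\sup_k \|g_L \phi_k\|^2/t_k \to 0, \quad s \to 0.
\end{equation}
Since $\int f_L e^{-\delta_y} = \int f_L$, \eqref{eq:delta1} also yields
\[ \int f_L \delta_y = \int f_L (e^{-\delta_y} - 1 + \delta_y) \le \frac12 e^{L|y|} \|g_L \delta_y\|^2 \le \frac{I}{2} y^2 e^{2L|y|}. \]
Now use $e^z \le 1 + z + z^2$ for $|z| \le 1$, together with $w_k m_k \le 1$ and $\sum_{k \ge 1} t_k = s$.
We obtain
\[ \sum_k w_k (M_k - 1) \le \frac{\iota(L)}{L^2} + \frac{Is}{2} E\left[N^2 e^{2\alpha |N|}\right] + \sum_{k \ge 1} \frac{\|g_L \phi_k\|^2}{w_k} \eqqcolon c(s). \]
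Since $t_k/w_k = 2^{-3k/4} s/a$ for $k \ge 1$, the assertions on $c(s)$ follow.

Normalizing a vector at most doubles its distance from a given unit vector.
Hence
\[ \|\sqrt{q_{s,k}} - g\| \le 2 \|g_L e^{m_k \phi_k/2} - g\| \le 2\|g_L - g\| + 2 m_k \|g_L \phi_k\|. \]
Since $m_k^2 t_k \le s/a^2$, the assertions on $\Delta(s)$ follow from Lemma \ref{lem:envelope} and the two bounds on $\|g_L\phi_k\|$.
\end{proof}

We now set up notation which will also be used in the next sections.
Fix $a \in (0,1/10]$ and $T \ge 1$.
For $v \in V$, let $\Ev$ denote expectation over the following pair $(k,u)$ only: $k$ has law $(w_k)_k$, and $u = v + \sqrt{2^{-k}T}\, G$ with $G$ independent of $k$.
Let $\varphi_{v,k}$ be the density of $u$ on $V$ given $k$.
Let
\[ r_i(t) \coloneqq \log \frac{f(\ep_i - t)}{f(\ep_i)}, \qquad r_{i,k}(t) \coloneqq \log \frac{q_{Th_i, k}(\ep_i - t)}{f(\ep_i)}, \]
and let $\Lambda(v) \coloneqq \sum_i r_i(v_i)$ and $\Lambda_k(u) \coloneqq \sum_i r_{i,k}(u_i)$.
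Thus $W = \Lambda(\hm) = \max_V \Lambda \ge 0$.
By \eqref{eq:smooth},
\begin{equation}\label{eq:coordinate}
r_i(v_i) \le c(Th_i) + \Ev[r_{i,k}(u_i)], \quad v \in V.
\end{equation}
By \eqref{eq:c0},
\begin{equation}\label{eq:hell}
\left\| \sqrt{q_{s,k}(\cdot - t)} - g \right\|^2 \ge \frac{c_0}{2} \ell(t) - \Delta(s).
\end{equation}

For a positive function $\pi$ on $V$, let $K(v) \coloneqq \Ev[\log(\varphi_{v,k}(u)/\pi(u))]$.
For any function $\Xi(k,u)$ of at most quadratic growth in $u$, uniformly in $k$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Ev[\Xi(k,u)] \le K(v) + \log Z, \quad v \in V, \qquad Z \coloneqq \sum_k w_k \int_V e^{\Xi(k,u)} \pi(u) \, du.
\end{equation}
Note that $Z$ does not depend on $v$.
If $\int_V \pi \le 1$, and $\Xi$ is random with $E[e^{\Xi(k,u)}] \le 1$ for every $(k,u)$, then $E[Z] \le 1$.

Let $p$ be the convolution of $f$ with the density $e^{-|x|}/2$, and let
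\[ \rho(t) \coloneqq \int p(x) p(x-t) \, dx, \qquad \omega \coloneqq -\log \rho, \qquad \Omega(v) \coloneqq \sum_{i : |v_i| > 1} h_i \omega(v_i). \]
Then $\rho$ is a probability density, $\omega \ge 0$, and both $\log p$ and $\omega$ are $1$-Lipschitz.
By \eqref{eq:dqm}, $f(x+y) \ge f(x)/4$ for $|y| \le f(x)/I$, and so
\begin{equation}\label{eq:fp}
f^2 \le Cp.
\end{equation}
Moreover, $\rho(t) \ge p(x) p(x-t) \int e^{-2|y|} dy = p(x)p(x-t)$ for every $x$.
Hence $\omega(t) \le C + 2b(x) + 2b(x-t)$.
Taking $x = \ep_i$ and writing $z_- \coloneqq \max\{-z, 0\}$, we obtain
\begin{equation}\label{eq:omega}
\omega(t) \le C + 4 b(\ep_i) + 2 (r_i(t) + 2)_-, \quad t \in \R.
\end{equation}

\begin{Lem}\label{lem:prior}
There is a deterministic positive function $\pi$ with $\int_V \pi \le 1$ such that, for every $v \in V$,
\[ K(v) \le 14 a d + \frac{\ell(v)}{2T} + \Omega(v) + \sum_{i : |v_i| > 1} h_i \left( \sqrt{T} + \log \frac{1}{a h_i} \right). \]
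\end{Lem}

\begin{proof}
We use Ball's form of the Brascamp--Lieb inequality \cite{Ball}.
It states that if unit vectors $\nu_i \in V$ satisfy $\sum_i h_i \nu_i \otimes \nu_i = \mathrm{Id}_V$, then $\int_V \prod_i p_i(\langle u, \nu_i \rangle)^{h_i} du \le 1$ for all probability densities $p_i$ on $\R$.
The vectors $\nu_i = \Pi e_i/\sqrt{h_i}$ satisfy this condition, and $u_i = \sqrt{h_i} \langle u, \nu_i \rangle$.

Let $\pi_i$ be the density of the mixture $(1-a) N(0, Th_i) + a \rho$, and let $\pi(u) \coloneqq \prod_i (\sqrt{h_i}\, \pi_i(u_i))^{h_i}$.
Then $\int_V \pi \le 1$.
Since $\sum_i h_i = d$, the formula for the Gaussian entropy gives
\[ K(v) = \sum_k w_k \sum_i h_i \KL\left( N(v_i, 2^{-k} T h_i) \,\middle\|\, \pi_i \right). \]
If $|v_i| \le 1$, we keep only the Gaussian part of $\pi_i$ and bound the divergence by
\[ \frac{k \log 2}{2} + \frac{v_i^2}{2Th_i} + 2a. \]
If $|v_i| > 1$, we keep only $a\rho$ and bound it by
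\[ \frac{k \log 2}{2} + \omega(v_i) + \sqrt{T} + \log \frac{1}{ah_i}. \]
The assertion follows from $\sum_k k w_k \le 34a$.
\end{proof}

We can now prove Theorem \ref{thm:rate}.
Take $a = 1/10$ and $T = \max\{1, 64/c_0\}$.
Let
\[ \gamma(r) \coloneqq \max\left\{ \frac{r}{2}, \frac{r}{4} - \frac12 \right\} = \frac{r}{2} + \frac{(r+2)_-}{4}. \]
This function is convex, increasing and $1/2$-Lipschitz, and
\[ e^{\gamma(r)} \le \frac{1 + e^r}{2} - \frac{(e^{r/2} - 1)^2}{8}. \]
Indeed, for $r \ge -2$ equality holds with $2$ in place of $8$, and for $r < -2$ the left side is at most $e^{-1} < 3/8$.
Substitute $r = r_{i,k}(t)$ and write $\tilde{q} \coloneqq q_{Th_i,k}(\cdot - t)$.
The expectation of the right side is the integral over $\{f > 0\}$ of the non-negative function $(f + \tilde{q})/2 - (\sqrt{\tilde{q}} - g)^2/8$.
By \eqref{eq:hell},
\begin{equation}\label{eq:gamma-mgf}
E\left[ e^{\gamma(r_{i,k}(t))} \right] \le \exp\left( -\frac{c_0}{16} \ell(t) + \frac{\Delta(Th_i)}{8} \right).
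\end{equation}

Apply \eqref{eq:jensen} with the prior of Lemma \ref{lem:prior} and
\[ \Xi(k,u) \coloneqq \sum_i \left( \gamma(r_{i,k}(u_i)) + \frac{c_0}{16} \ell(u_i) - \frac{\Delta(Th_i)}{8} \right). \]
Then $E[Z] \le 1$.
By \eqref{eq:coordinate}, $\gamma(r_i(v_i)) \le c(Th_i)/2 + \Ev[\gamma(r_{i,k}(u_i))]$.
Also $\Ev[\ell(u)] \ge \ell(v)/2 - Td$.
Let $\Lambda_-(v) \coloneqq \sum_i (r_i(v_i) + 2)_-$.
By Proposition \ref{prop:smooth} (i),
\[ \frac{W}{2} + \frac{\Lambda_-(\hm)}{4} + \frac{c_0}{32} \ell(\hm) \le Cd + K(\hm) + \log Z. \]
Since $h_i \log(1/h_i) \le c_0/128 + Ch_i$, Lemma \ref{lem:prior} and \eqref{eq:omega} give
\[ K(\hm) \le Cd + \frac{c_0}{64} \ell(\hm) + 4 \sum_i h_i b(\ep_i) + 2h \Lambda_-(\hm). \]
For $h \le 1/16$, we conclude that
\begin{equation}\label{eq:rate-strong}
\frac{W}{2} + \frac{\Lambda_-(\hm)}{8} + \frac{c_0}{64} \ell(\hm) \le Cd + 4 \sum_i h_i b(\ep_i) + \log Z.
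\end{equation}
Since $E[\log_+ Z] \le 1$, Theorem \ref{thm:rate} follows.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We compare $\Lambda(v)$ with the quadratic function $I|U|^2/2 - I|v-U|^2/2$.
A uniform two-sided approximation is impossible: if $f$ has zeros and $d$ is large, $\Lambda$ may equal $-\infty$ at $U$ itself.
We therefore prove one-sided statements by different methods.
Lemma \ref{lem:local} confines $\hm$ to a set on which the function $K$ can be made small.
Proposition \ref{prop:upper} bounds $\Lambda$ from above on this set.
Proposition \ref{prop:lower} finds points near $U$ at which $\Lambda$ is almost $I|U|^2/2$.
Throughout the section, $h \to 0$.

We call a function $\xi$ on $\R$ \emph{centered} if $E[\xi(\ep_1)] = 0$.
If $\xi$ is centered, $|\xi| \le B$ and $y \coloneqq \Pi \xi(\ep)$, then direct expansion gives
\begin{equation}\label{eq:y}
E[y_i^4] \le 3B^4 h_i^2, \qquad \mathrm{Var}(|y|^2) \le 3B^4 d, \qquad E[|y - IU|^2] = d \|\xi - \psi\|_f^2.
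\end{equation}
Also $E[|U|^2] = d/I$.
Note that $\sqrt{\ell}$ satisfies the triangle inequality and that $0 \le |v|^2 - \ell(v) \le \sum_i v_i^4$.
By approximating $\psi$ with such functions $\xi$, we obtain the following.

\begin{Lem}\label{lem:U}
The variables $|U|^2/d$ are uniformly integrable, and $\ell(U) = |U|^2 + o_P(d)$.
If $d \to \infty$, then $|U|^2/d \to 1/I$ in probability.
\end{Lem}

\subsection{Localization}

\begin{Lem}\label{lem:local}
Under the assumptions of Theorem \ref{thm:main}, $\ell(\hm) = O_P(d)$ and $\Omega(\hm) = o_P(d)$.
\end{Lem}

\begin{proof}
Assume first that $f$ has finite entropy.
By \eqref{eq:rate-strong}, $\ell(\hm) + \Lambda_-(\hm) = O_P(d)$.
By \eqref{eq:omega}, for every $R > 0$,
\[ \Omega(\hm) \le (C + 4R) h \ell(\hm) + 2h \Lambda_-(\hm) + 4 \sum_i h_i (b(\ep_i) - R)_+. \]
The first two terms are $o_P(d)$.
The last has mean $4d E[(b(\ep_1) - R)_+]$, and we let $R \to \infty$.

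Assume next that $d$ is bounded, and allow constants to depend on its bound.
It suffices to show that $|\hm| = O_P(1)$, since then $\max_i |\hm_i| \le \sqrt{h}\, |\hm| \to 0$ in probability.
In place of a tail condition we use translation invariance, in the manner of Pitman \cite{Pitman}.

Let $\rho_0$ be a primitive of $\arctan x - E[\arctan \ep_1]$.
It is strictly convex and coercive.
Let $m(z)$ be the minimizer of $\sum_i \rho_0(z_i - v_i)$ over $v \in V$.
Then $m(z+v) = m(z) + v$ for $v \in V$.
By Taylor's formula,
\[ \sum_i (\rho_0(\ep_i - v_i) - \rho_0(\ep_i)) = -\langle v, \Pi \rho_0'(\ep) \rangle + \frac12 \sum_i \rho_0''(\ep_i) v_i^2 + O(\sqrt{h}\, |v|^3). \]
Here $|\Pi \rho_0'(\ep)| = O_P(1)$.
The operator $\sum_i \rho_0''(\ep_i) \Pi e_i \otimes \Pi e_i$ on $V$ has mean $E[\rho_0''(\ep_1)] \mathrm{Id}_V$, and its variance in the Hilbert--Schmidt norm is at most $hd \to 0$.
So the left side is positive on a large sphere with probability close to one, and by convexity $|m(\ep)| = O_P(1)$.

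For a function $A \ge 0$ on $\R^n$, let $\overline{A}(z) \coloneqq \int_V A(z-v) \, dv$.
By Fubini's theorem on $V \oplus V^{\perp}$, $0 < \overline{F}(\ep) < \infty$ a.s. and $E[\overline{A}(\ep)/\overline{F}(\ep)] \le \int A$.
Let $\hat{p} \coloneqq F(\ep - \hm)/\overline{F}(\ep)$.
If $\hat{p} \le x$, then $F(\ep) \le x \overline{F}(\ep)$.
Hence, by the equivariance of $m$,
\[ P(\hat{p} \le x, \ |m(\ep)| \le R) \le x \int_{\{|m| \le R\}} \overline{F} = x \, \mathrm{vol}\{v \in V : |v| \le R\}. \]
Therefore $1/\hat{p} = O_P(1)$.

Take $a = 1/10$ and $T = 1$, and let $Q_k(z) \coloneqq \prod_i q_{h_i,k}(z_i)$.
The squared Hellinger distance between $Q_k$ and $F$ is at most $\sum_i \Delta(h_i) \to 0$, so $\sup_k \int |Q_k - F| \to 0$.
Let $\lambda > 0$, $R^2 \ge 2d$ and $\chi \coloneqq \lambda \mathbf{1}_{\{|m| > R\}}$.
Apply \eqref{eq:coordinate}, and then \eqref{eq:jensen} with $\pi \equiv 1$ and $\Xi(k,u) = (\log Q_k + \chi)(\ep - u)$.
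In this case $K \le C$, and so
\[ \log F(\ep - v) + \Ev[\chi(\ep - u)] \le C + \log \sum_k w_k \overline{Q_k e^{\chi}}(\ep), \quad v \in V. \]
Let $\mathcal{B}_R \coloneqq \{|\hm - m(\ep)| > 2R\}$.
We have $m(\ep - u) = m(\ep) - u$ and $P(|G| > R) \le 1/2$.
So on $\mathcal{B}_R$, the second term on the left is at least $\lambda/2$ for $v = \hm$.
Exponentiating, dividing by $\overline{F}(\ep)$ and taking expectations, we obtain
\[ E[\hat{p} \, \mathbf{1}_{\mathcal{B}_R}] \le C e^{-\lambda/2} \left( 1 + e^{\lambda} P(|m(\ep)| > R) + o(1) \right). \]
Take the upper limit along the sequence, then let $R \to \infty$, and then let $\lambda \to \infty$.
Since $1/\hat{p} = O_P(1)$, we obtain $\lim_{R \to \infty} \limsup P(\mathcal{B}_R) = 0$.
Thus $|\hm| = O_P(1)$.
\end{proof}

\subsection{The upper bound}

\begin{Prop}\label{prop:upper}
Let $M \ge 1$ be fixed and let $\epsilon$ be a deterministic positive sequence tending to $0$.
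Let $\mathcal{A} \coloneqq \{v \in V : \ell(v) \le Md, \ \Omega(v) \le \epsilon d\}$.
Then
\[ \sup_{v \in \mathcal{A}} \left( \Lambda(v) + \frac{c_0}{16} \ell(v - U) \right) \le \frac{I}{2} |U|^2 + o_P(d). \]
\end{Prop}

We take $T$ large, which makes $K$ small on $\mathcal{A}$.
The smoothing then costs about $TId/2$.
Because the constant in Proposition \ref{prop:smooth} (ii) is exactly $I/2$, this cost is cancelled by the average of the quadratic term of the log-likelihood.

\begin{proof}
Fix $\eta \in (0, 1/10]$ with $\eta^2 \le I/4$.
Choose a centered function $\xi$, bounded by some $B$, with $\|\xi - \psi\|_f \le \eta$, and let $y \coloneqq \Pi\xi(\ep)$.
Choose $\tau \in (0, 1/2]$ with $\tau B^2 \le \eta$, and let
\[ T \coloneqq \frac{1}{\tau\eta}, \qquad a \coloneqq \tau \eta^2, \qquad \text{so that } aT = \eta. \]
Below, $C$ depends only on $f$, while the terms $o(\cdot)$ and $O(\cdot)$ may depend on all these choices.
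All estimates are for models far enough along the sequence.

\emph{Step 1: an exponential moment.}
Let $\zeta$ be bounded and centered, and let $\tilde{q} \coloneqq q_{s,k}(\cdot - t)$.
By \eqref{eq:dqm} and Proposition \ref{prop:smooth} (ii), $\|\sqrt{\tilde{q}} - g - t\psi g/2\| = o(|t| + \sqrt{s})$ as $(t,s) \to 0$, uniformly in $k$.
Hence $\int \tilde{q} \zeta = t \int \psi \zeta f + o(|t| + \sqrt{s})$ and $\int \tilde{q} \zeta^2 = \|\zeta\|_f^2 + o(1)$.
It follows that
\[ \int \tilde{q} e^{-t\zeta} = 1 - \frac{t^2}{2} \left( I - \|\zeta - \psi\|_f^2 \right) + o(t^2 + s). \]
Let $s = Th_i$.
By H\"older's inequality,
\begin{align*}
\frac{1}{\tau} \log E\left[ e^{\tau (r_{i,k}(t) - t\xi(\ep_i))} \right]
&\le \log \int \tilde{q} e^{-t\zeta} + \frac{1-\tau}{\tau} \log \int f e^{\tau t (\zeta - \xi)/(1-\tau)} \\
&\le -\left( \frac{I}{2} - \frac{\|\zeta - \psi\|_f^2}{2} - \tau \|\zeta - \xi\|_f^2 \right) t^2 + o(t^2 + s).
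\end{align*}
Take $\zeta$ close enough to $\psi$.
Then there is $\delta \in (0,1]$ such that the last line is at most $-(I/2 - 2a)t^2 + as$ for $|t| \le \delta$ and small $s$.
For $|t| > \delta$, we use \eqref{eq:hell} to get
\[ E[e^{\tau r_{i,k}(t)}] \le E[e^{r_{i,k}(t)/2}]^{2\tau} \le \exp\left( -\tau \left( \frac{c_0}{2}\ell(t) - \Delta(s) \right) \right), \]
and $\Delta(s) \le as$ for small $s$.

Let $\theta(t) \coloneqq t \mathbf{1}_{\{|t| \le \delta\}}$.
Let $J(t) \coloneqq (I/2 - 2a)t^2$ for $|t| \le \delta$, and $J(t) \coloneqq c_0 \ell(t)/2$ otherwise.
Then $J \ge c_0\ell/2$ on $\R$.
By independence, for every $k$ and $u$,
\begin{equation}\label{eq:mgf1}
E \exp\left( \tau \Big( \Lambda_k(u) - \langle \theta(u), \xi(\ep) \rangle + \sum_i J(u_i) - \eta d \Big) \right) \le 1.
\end{equation}
Let $\Pi^{\perp} \coloneqq \mathrm{Id} - \Pi$.
Since $\langle \theta(u), \xi(\ep) - y \rangle = \langle \Pi^{\perp}\theta(u), \xi(\ep) \rangle$, Hoeffding's lemma and $\tau B^2 \le \eta$ give
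\begin{equation}\label{eq:mgf2}
E \exp\left( \tau \left( \langle \theta(u), \xi(\ep) - y \rangle - \eta |\Pi^{\perp} \theta(u)|^2 \right) \right) \le 1.
\end{equation}

Let $\Xi(k,u)$ be the average of the exponents in \eqref{eq:mgf1} and \eqref{eq:mgf2}.
By the Cauchy--Schwarz inequality, $E[e^{\Xi(k,u)}] \le 1$.
Apply \eqref{eq:coordinate} and \eqref{eq:jensen} with the prior of Lemma \ref{lem:prior}.
We have $\sum_i c(Th_i) = TId/2 + o(d)$, and uniformly on $\mathcal{A}$,
\[ \frac{2}{\tau} K(v) \le (28\eta^2 + M\eta + o(1))\, d. \]
Since $u - v \in V$, $|\Pi^{\perp}\theta(u)| \le |\theta(u) - (u-v)|$.
Hence there is $Z$ with $E[Z] \le 1$ such that, for every $v \in \mathcal{A}$,
\begin{equation}\label{eq:master}
\Lambda(v) \le \langle \Ev[\theta(u)], y \rangle + \Psi(v) + CM\eta d + \frac{2}{\tau} \log Z,
\end{equation}
where $\Psi$ is the deterministic function
\[ \Psi(v) \coloneqq \frac{TId}{2} + \Ev\Big[ \eta |\theta(u) - (u-v)|^2 - \sum_i J(u_i) \Big]. \]

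\emph{Step 2: the Gaussian averages.}
For $v \in \mathcal{A}$, let $S \coloneqq \{i : |v_i| \le \delta/2\}$.
Then $S^c$ has at most $4Md/\delta^2$ elements, and so $\sum_{i \notin S} h_i = o(d)$.
Let $z_i \coloneqq u_i - v_i$.
This variable is symmetric, its variance lies between $(1-6a)Th_i$ and $Th_i$, and its fourth moment is $O(h_i^2)$.

If $i \in S$ and $|u_i| > \delta$, then $|z_i| > \delta/2$ and $|u_i| \le 2|z_i|$.
Hence, for $i \in S$,
\begin{gather*}
\Ev[\theta(u_i)] = v_i + O(h_i^2), \qquad \Ev[(\theta(u_i) - z_i)^2] \le v_i^2 + O(h_i^2), \\
\Ev[J(u_i)] \ge (I/2 - 2a)(v_i^2 + (1-6a)Th_i) - O(h_i^2).
\end{gather*}
For $i \notin S$, we have $\theta(u_i)^2 \le \delta^2 \le 4\ell(v_i)$, and so
\[ \Ev[(\theta(u_i) - z_i)^2] \le 8\ell(v_i) + 2Th_i, \qquad \Ev[J(u_i)] \ge \frac{c_0}{4} \ell(v_i) - \frac{c_0}{2} Th_i. \]
Summing over $i$ and using $aT = \eta$, we obtain
\begin{equation}\label{eq:Psi}
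\Psi(v) \le -\frac{I}{2} \sum_{i \in S} v_i^2 - \frac{c_0}{4} \sum_{i \notin S} \ell(v_i) + CM\eta d.
\end{equation}
By \eqref{eq:y}, $\sum_i y_i^4 = o_P(d)$ and $\sum_i h_i^2 |y_i| = o_P(d)$.
By H\"older's inequality, $\sum_{i \notin S} (|y_i| + y_i^2) = o_P(d)$ uniformly on $\mathcal{A}$.
Therefore, uniformly on $\mathcal{A}$,
\begin{equation}\label{eq:linear}
\langle \Ev[\theta(u)], y \rangle = \sum_{i \in S} v_i y_i + o_P(d).
\end{equation}

\emph{Step 3: conclusion.}
Take $v = 0$ in \eqref{eq:master} and \eqref{eq:Psi}.
Since $\Lambda(0) = 0$ and $\mathbf{E}_0[\theta(u)] = 0$, we get $(2/\tau) \log Z \ge -CM\eta d$ a.s.
As $E[\log Z] \le 0$, it follows that
\[ E\left[ (2/\tau) \log_+ Z \right] \le CM\eta d. \]

For $i \in S$, we use $v_i y_i - Iv_i^2/2 = y_i^2/(2I) - I(v_i - y_i/I)^2/2$.
For $i \notin S$, we use $\ell(v_i) \ge \ell(v_i - y_i/I)/2 - y_i^2/I^2$.
Then \eqref{eq:master}, \eqref{eq:Psi} and \eqref{eq:linear} give
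\[ \sup_{v \in \mathcal{A}} \left( \Lambda(v) + \frac{c_0}{8} \ell\left(v - \frac{y}{I}\right) \right) \le \frac{|y|^2}{2I} + CM\eta d + \frac{2}{\tau} \log_+ Z + o_P(d). \]
Now $\ell(v - U) \le 2\ell(v - y/I) + 2|U - y/I|^2$.
By \eqref{eq:y}, both $|U - y/I|^2$ and $\big| |y|^2 - |IU|^2 \big|$ have mean at most $C\eta d$.
So the asserted inequality holds up to a non-negative error of mean at most $CM\eta d$.
Since $\eta$ is arbitrary, the assertion follows.
\end{proof}

\subsection{The lower bound}

For $x$ with $f(x) > 0$, let $D(x) > 0$ be the largest $r$ such that $|\log f(x+z) - \log f(x)| \le 1$ for all $|z| \le r$.
Let $\bar{r}_i(t)$ be the point of $[-1,1]$ nearest to $r_i(t)$.
Then $\bar{r}_i(t) = r_i(t)$ for $|t| \le D(\ep_i)$.

\begin{Lem}\label{lem:safe}
As $t \to 0$,
\[ P(D(\ep_1) < |t|) = o(t^2), \quad E[\bar{r}_1(t)] = -\frac{I}{2}t^2 + o(t^2), \quad E[(\bar{r}_1(t) - t\psi(\ep_1))^2] = o(t^2). \]
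\end{Lem}

\begin{proof}
Let $t > 0$ and let $A_t(x)$ be the average of $|g'|$ over $[x-t, x+t]$.
If $D(x) < t$, then $2tA_t(x) \ge (1 - e^{-1/2}) g(x) \ge g(x)/3$.
Hence
\[ P(D(\ep_1) < t) \le 36 t^2 \int_{\{f > 0, \, D < t\}} A_t^2. \]
As $t \to 0$, $A_t \to |g'|$ in $L^2$ and the domains of integration decrease to the empty set.
This proves the first assertion.

Let $\zeta_t \coloneqq g(\ep_1 - t)/g(\ep_1) - 1$.
By \eqref{eq:dqm}, $\zeta_t/t \to \psi(\ep_1)/2$ in $L^2(P)$, and $E[\zeta_t] = -\|g(\cdot - t) - g\|^2/2 = -It^2/8 + o(t^2)$.
We can write
\[ \bar{r}_1(t) = \zeta_t (2 + \vartheta_1(\zeta_t)) = 2\zeta_t - \zeta_t^2 (1 + \vartheta_2(\zeta_t)), \]
where $\vartheta_1$ and $\vartheta_2$ are bounded on $[-1,\infty)$ and tend to $0$ at $0$.
The other two assertions follow from the uniform integrability of $\zeta_t^2/t^2$.
\end{proof}

\begin{Prop}\label{prop:lower}
$W \ge I|U|^2/2 - o_P(d)$.
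\end{Prop}

We project an approximation of $U$ onto a polytope on which no observation is shifted by more than $D(\ep_i)$.
The idea of projecting a Gaussian vector onto an intersection of slabs comes from discrepancy theory; see Rothvoss \cite{Rothvoss}.

\begin{proof}
Fix $\eta \in (0,1)$ and let $\lambda \coloneqq \eta^{-2}$.
Choose a centered function $\xi$, bounded by some $B$, such that $\|\xi - \psi\|_f \le e^{-\lambda}/\lambda$ and $\xi$ vanishes on $\{D < \delta\}$ for some $\delta > 0$.
For instance, restrict $\psi$ to $\{D \ge \delta, |\psi| \le 1/\delta\}$ for a small $\delta$, and subtract on this set its conditional mean.
Let $y \coloneqq \Pi\xi(\ep)$ and
\[ R_i(t) \coloneqq t\xi(\ep_i) - \frac{I}{2}t^2 - \bar{r}_i(t). \]
By Lemma \ref{lem:safe}, $E[R_i(t)] = o(t^2)$ and $E[R_i(t)^2] = \|\xi - \psi\|_f^2\, t^2 + o(t^2)$.
For small $t$ we have $|R_i(t)| \le 2$, so that $e^{\lambda R_i(t)} \le 1 + \lambda R_i(t) + \lambda^2 e^{2\lambda} R_i(t)^2/2$.
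Decreasing $\delta$ while keeping $\xi$ fixed, we obtain
\begin{equation}\label{eq:R-mgf}
E[e^{\lambda R_i(t)}] \le e^{t^2}, \quad |t| \le \delta.
\end{equation}

Let $D_i \coloneqq \min\{D(\ep_i), \delta\}$ and let $\mathcal{C} \coloneqq \{v \in V : |v_i| \le D_i/2 \text{ for all } i\}$.
This is a random symmetric convex set.
For $\sigma > 0$, let $\Gamma_\sigma \coloneqq -\log P(\sigma G \in \mathcal{C} \mid \ep)$, where $G$ is independent of $\ep$.

\v{S}id\'ak's inequality \cite{Sidak} states that $P(|G_i| \le x_i \text{ for all } i) \ge \prod_i P(|G_i| \le x_i)$ for every centered Gaussian vector.
Let $\Phi(x) \coloneqq -\log P(|N| \le x)$.
Then, for fixed $\sigma$,
\begin{equation}\label{eq:Gamma}
E[\Gamma_\sigma] \le \sum_i \int_0^\infty P\left(D_i < 2\sigma \sqrt{h_i}\, x\right) |\Phi'(x)| \, dx = o(d).
\end{equation}
The last step holds by dominated convergence, since $P(D_i < t)/t^2$ is bounded and tends to $0$ as $t \to 0$, and $\int_0^\infty x^2 |\Phi'(x)| \, dx < \infty$.

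Talagrand's inequality \cite{Talagrand} states that any law $\nu$ on $V$ can be coupled with the law of $\sigma G$ so that the mean squared distance is at most $2\sigma^2$ times the divergence of $\nu$ from that law.
Taking for $\nu$ the law of $\sigma G$ conditioned on $\mathcal{C}$, we obtain
\[ E[\dist(\sigma G, \mathcal{C})^2] \le 2\sigma^2 E[\Gamma_\sigma] = o(d). \]

Given $(D_j)_j$, the variables $\xi(\ep_i)$ are independent and bounded by $B$.
They remain centered, because $\xi(\ep_i) = 0$ unless $D_i = \delta$.
A centered variable in $[-B,B]$ is dominated in the convex order by $B \,\mathrm{sgn}(N) = E[B\sqrt{\pi/2}\, N \mid \mathrm{sgn}(N)]$, and hence by $B\sqrt{\pi/2}\, N$.
The function $z \mapsto \dist(\Pi z/I, \mathcal{C})^2$ is convex.
Replacing the coordinates one at a time and taking $\sigma = B\sqrt{\pi/2}/I$, we obtain
\begin{equation}\label{eq:proj}
E[|v^* - y/I|^2] = o(d),
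\end{equation}
where $v^*$ is the point of $\mathcal{C}$ nearest to $y/I$.
Since $0 \in \mathcal{C}$, $|v^*| \le |y|/I$.

Given $\ep$, let $G'$ have the law of $\sqrt{\eta}\, G$ conditioned on $\mathcal{C}$.
Let $u \coloneqq v^* + G'$, and let $\mathbf{E}'$ denote expectation over $G'$.
By symmetry, $\mathbf{E}'[G'] = 0$.
Conditioning on $\mathcal{C}$ truncates the radius from above in each direction, so $\mathbf{E}'[|G'|^2] \le \eta d$.
Thus $\mathbf{E}'[|u|^2] \le |v^*|^2 + \eta d$.
Since $|u_i| \le D_i$, we have $r_i(u_i) = \bar{r}_i(u_i)$, and therefore
\begin{equation}\label{eq:W-lower}
W \ge \mathbf{E}'[\Lambda(u)] \ge \frac{|y|^2}{2I} - \frac{I}{2} \left| v^* - \frac{y}{I} \right|^2 - \frac{I\eta d}{2} - \mathbf{E}'\Big[ \sum_i R_i(u_i) \Big].
\end{equation}

Let $\varphi$ be the density of $\sqrt{\eta}\, G$.
The divergence of the law of $u$ from $\varphi$ equals $\Gamma_{\sqrt{\eta}} + |v^*|^2/(2\eta)$.
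By Jensen's inequality, as in \eqref{eq:jensen},
\[ \lambda \mathbf{E}'\Big[ \sum_i R_i(u_i) \Big] \le |v^*|^2 + \eta d + \Gamma_{\sqrt{\eta}} + \frac{|v^*|^2}{2\eta} + \log_+ Z, \]
where
\[ Z \coloneqq \int_{V \cap [-\delta, \delta]^n} \exp\Big( \lambda \sum_i R_i(x_i) - |x|^2 \Big) \varphi(x) \, dx. \]
By \eqref{eq:R-mgf}, $E[Z] \le 1$.
By this, \eqref{eq:Gamma} and $\lambda = \eta^{-2}$, the positive part of $\mathbf{E}'[\sum_i R_i(u_i)]$ has mean at most $C\eta d + o(d)$.
Combining this with \eqref{eq:W-lower}, \eqref{eq:proj} and \eqref{eq:y}, we obtain
\[ E\left[ (I|U|^2/2 - W)_+ \right] \le C\eta d + o(d). \]
Since $\eta$ is arbitrary, the assertion follows.
\end{proof}

\subsection{End of the proof}

By Lemma \ref{lem:local}, there is a sequence $\epsilon \to 0$ such that $\liminf P(\hm \in \mathcal{A}) \to 1$ as $M \to \infty$.
On the event $\{\hm \in \mathcal{A}\}$, Propositions \ref{prop:upper} and \ref{prop:lower} give
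\[ \frac{I}{2}|U|^2 - o_P(d) \le W \le \frac{I}{2}|U|^2 - \frac{c_0}{16} \ell(\hm - U) + o_P(d). \]
This proves \eqref{eq:main}.
By Lemma \ref{lem:U} and the triangle inequality for $\sqrt{\ell}$,
\begin{equation}\label{eq:loss-U}
\ell(\hm) = |U|^2 + o_P(d),
\end{equation}
and (ii) follows.

If $d$ is fixed, then $|\hm - U| \to 0$ in probability, because $\ell(v) = |v|^2$ whenever $\ell(v) < 1$.
Hence
\[ (X^{\top}X)^{1/2}(\hat{\beta} - \beta) = I^{-1} (X^{\top}X)^{-1/2} X^{\top} \psi(\ep) + o_P(1). \]
The columns of $(X^{\top}X)^{-1/2} X^{\top}$ have squared norms $h_i \le h \to 0$.
So Lindeberg's theorem applies, and (i) follows.

\begin{Rem}\label{rem:loss}
(i) Suppose that, for every $M$, the supremum of $\sum_{i \in S} v_i^2$ over unit vectors $v \in V$ and sets $S$ of at most $Md$ indices tends to $0$.
Then $h \to 0$, and $|v|^2 \le (1 + o(1)) \ell(v)$ for all $v \in V$ with $\ell(v) \le Md$.
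So $\ell$ can be replaced with $|\cdot|^2$ in Theorem \ref{thm:main}.
If $X$ has independent standard normal entries and $d/n \to 0$, this condition holds in probability, by the usual bounds on extreme singular values and a union bound over $S$.

(ii) For general designs, the truncation in $\ell$ is needed.
Let $f$ be symmetric and strictly unimodal, with $P(\ep_1 > x)$ of order $(\log x)^{-2}$.
Then $f$ has finite entropy.
Consider $d$ groups of $j$ observations, each group having its own location, so that $h = 1/j$.
The MLE of a group lies between its extreme observations, and so has infinite second moment for every $j$.
Hence $|\hm - \mu|^2/d \to \infty$ in probability if $d$ grows fast enough with $j$.
\end{Rem}

\section{Proof of Theorem \ref{thm:risk}}\label{sec:risk}

In view of \eqref{eq:loss-U} and Lemma \ref{lem:U}, the assertions on $\hm$ reduce to uniform integrability.
For (i) this comes from Theorem \ref{thm:rate}, and for (ii) we strengthen \eqref{eq:gamma-mgf} for large shifts.
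The minimax lower bound is a truncated form of the van Trees inequality \cite{GL}.

We start with (i).
The variable $d^{-1} \sum_i h_i b(\ep_i)$ is a convex combination of identically distributed integrable variables.
So $\ell(\hm - \mu)/d$ is uniformly integrable by Theorem \ref{thm:rate}.
Hence $E[\ell(\hm - \mu)] \sim d/I$ along every sequence of parameters $\mu$, and the same holds for the supremum over $\mu$.

For the lower bound, let $\tilde{\mu}$ be any estimator, and let $\mu = \sigma G$ be random and independent of $\ep$.
Fix $i$ and let $e \coloneqq \Pi e_i/h_i$.
This vector lies in $V$, its $i$-th coordinate is $1$, and $|e|^2 = 1/h_i$.
The logarithmic derivative of the joint density of $(\mu, Y)$ with respect to $\mu$ in the direction $e$ is
\[ S \coloneqq \langle e, \psi(\ep) \rangle - \sigma^{-2} \langle e, \mu \rangle, \qquad E[S^2] = \frac{I + \sigma^{-2}}{h_i}. \]
Let $\Theta$ be the point of $[-1,1]$ nearest to $\tilde{\mu}_i - \mu_i$, and let $x \coloneqq E[\Theta^2]$.
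Integration by parts gives
\[ E[\Theta S] = P(|\tilde{\mu}_i - \mu_i| < 1) \ge 1 - x. \]
By the Cauchy--Schwarz inequality, $1 - 2x \le (1-x)^2 \le x(I + \sigma^{-2})/h_i$.
Thus $x \ge h_i/(I + \sigma^{-2} + 2h)$.
Summing over $i$ and letting $\sigma \to \infty$, we see that the minimax risk is at least $d/(I + 2h)$.
This proves (i).

We turn to (ii), with $\mu = 0$ again.
We can assume that $\kappa \le 1$, and constants may now depend on $\kappa$.
The density $p$ has a finite moment of order $\kappa$ and a Lipschitz logarithm, so $p(x) \le C(1+|x|)^{-\kappa}$.
By \eqref{eq:fp} and Proposition \ref{prop:smooth} (iii), the functions $f$, $f_1$ and, for small $s$, $q_{s,k}$ are bounded by $C(1+|x|)^{-\kappa/2}$.
Split the following integral at $|x| = |t|^{\kappa/4}$ and apply the Cauchy--Schwarz inequality to each part.
For large $|t|$, this gives
\[ \int \sqrt{q_{s,k}(x-t) f(x)} \, dx \le C|t|^{-\kappa/8} + P(|\ep_1| > |t|^{\kappa/4})^{1/2} \le C|t|^{-\kappa^2/8}. \]
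Since $e^{\gamma(r)} \le e^{r/2} + e^{r/4}$, the left side of \eqref{eq:gamma-mgf} is at most $C|t|^{-\kappa^2/16}$.
So there is $t_0 \ge 1$ such that, for small $h$, \eqref{eq:gamma-mgf} remains true with
\[ \ell_1(t) \coloneqq \frac{\kappa^2}{16} \log_+ \frac{|t|}{t_0} \]
subtracted from the exponent on its right side.

The function $\ell_1$ is $1$-Lipschitz and vanishes on $[-1,1]$.
Hence $\Ev[\sum_i \ell_1(u_i)] \ge \sum_i \ell_1(v_i) - \sqrt{Th}\, \ell(v)$.
Add $\sum_i \ell_1(u_i)$ to $\Xi$ in the proof of \eqref{eq:rate-strong}.
Since $\log(1+t^2) \le C(\ell(t) + \ell_1(t))$, we obtain, for small $h$,
\[ \Sigma \coloneqq \sum_i \log(1 + \hm_i^2) \le C \Big( d + \sum_i h_i b(\ep_i) + \log_+ Z \Big), \qquad E[Z] \le 1. \]
By H\"older's inequality and the moment assumption, $\int f^{1-\lambda} < \infty$ for small $\lambda > 0$.
That is, $b(\ep_1)$ has an exponential moment.
By convexity, $E[e^{\lambda \Sigma/d}]$ is therefore bounded for some $\lambda > 0$.

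Since $\hm_i^2 \le h|\hm|^2$, concavity of the logarithm gives $h\Sigma \ge \log(1 + h|\hm|^2)$.
Hence
\[ \frac{|\hm|^2}{d} \le \frac{e^{h\Sigma} - 1}{hd} \le \frac{\Sigma}{d} \exp\left( hd \cdot \frac{\Sigma}{d} \right). \]
As $hd \to 0$, the right side is eventually bounded in $L^2(P)$.
In particular, $\max_i \hm_i^2 \le h|\hm|^2 \to 0$ in probability, so $|\hm|^2 = \ell(\hm)$ with probability tending to $1$.
Now \eqref{eq:loss-U} and Lemma \ref{lem:U} give (ii).

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

We take a mixture of Cauchy densities with rapidly growing scales.
In the design, a few observations have very large regressors.
When all of them are outliers, the likelihood gains so much from fitting one of them that it sacrifices a large number of ordinary observations.
This event is rare, but it occurs many times when the design is replicated.

For $j \ge 1$, let
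\[ p_j \coloneqq \frac{2^{-j-1}}{5\pi}, \qquad n_j \coloneqq \lceil j p_j^{-j} \rceil, \qquad \sigma_j \coloneqq 4\pi p_j^{1-j} e^{3n_j}, \]
and let $\sigma_0 \coloneqq 1$.
Let
\[ f(x) \coloneqq \sum_{j \ge 0} 2^{-j-1} \frac{\sigma_j}{\pi(\sigma_j^2 + x^2)}. \]
This density is smooth, symmetric and unimodal, and $|\psi| \le 1$ because every $\sigma_j \ge 1$.
We have $f(0) \ge 1/(2\pi)$, $f(x) \le 1/(2|x|)$, and $f(x) \ge p_j/\sigma_j$ for $|x| \le 2\sigma_j$.

Consider a block of $j + n_j$ observations with a single parameter $\beta$, whose true value is $0$.
The regressor equals $\sigma_j$ for the first $j$ observations and $1$ for the others.
All leverages are at most $1/j$.
Call the block \emph{bad} if $\ep_1, \dots, \ep_j \in [\sigma_j, 2\sigma_j]$.
This has probability at least $p_j^j$.

Suppose that the block is bad, and let $\beta^* \coloneqq \ep_1/\sigma_j \in [1,2]$.
For $|\beta| \le 1/2$, the first $j$ observations contribute a factor of at most $\sigma_j^{-j}$ to the likelihood.
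At $\beta^*$ they contribute at least $(2\pi)^{-1} (p_j/\sigma_j)^{j-1}$.
Since $\log f$ is $1$-Lipschitz, the ratio of the likelihood at $\beta^*$ to that at $\beta$ is at least
\[ (2\pi)^{-1} \sigma_j p_j^{j-1} e^{-3n_j} = 2. \]
So the MLE of a bad block satisfies $|\hat{\beta}| > 1/2$, and the block contributes at least $n_j/4$ to the loss $\ell$.

Let the $j$-th model consist of $d = n_j$ independent blocks with separate parameters.
Then $h \le 1/j$, and $\hm$ maximizes the likelihood of each block.
Since $d p_j^j \to \infty$, at least $d p_j^j/2$ blocks are bad with probability tending to $1$.
On this event, $\ell(\hm - \mu)/d \ge n_j p_j^j/8 \ge j/8$.
This proves Theorem \ref{thm:sharp}.

\end{document}
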